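# The Loss Region of Adequacy Certification: Covering Trees and the Price of Free Evidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which vectors of environment-wise task losses a single fixed-confidence certifier can achieve when losses are unobserved and depend on the unknown environment. For every finite table of labels, channels and nonnegative losses, the achievable region equals the feasible region of a finite-dimensional program over *covering trees*, up to the coordinatewise distortion $b\mapsto(1+\varepsilon)b+\kappa\min\{b,1\}$. The constant $\kappa$ depends on neither the error level $\delta$ nor the budgets. No identifiability, support or positivity assumption is made. The theorem yields the exact tradeoff between losses of order $\log(1/\delta)$, losses that vanish like $\delta^\gamma$, and expected sample size. Protecting one environment can double the worst loss among the others, even when all environments are distinguishable. The covering-LP compatibility criterion extends to zero losses, but the sample budget needed for a prescribed loss exponent is NP-hard to compute.

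## 1. Introduction

### 1.1 The question and its scope

Huang (2026) studies the task loss needed to certify that a fixed representation preserves Bayes risk. The true environment is one of $E_1,\dots,E_K$. An action $a$ yields an observation and incurs a loss $g_i(a)$ that the certifier does not see. The adequacy label must be reported with error at most $\delta$.

Under identifiability and full support, the least expected loss in $E_i$ is $(C_i+o(1))\log(1/\delta)$, where $C_i$ is the value of a covering LP. When $C_i=0$, the infimum is zero at every $\delta$. It is approached by policies tailored to $E_i$ that probe for longer and longer.

A certifier has to run one policy, and a probe that is free in one environment may be expensive in another. We therefore ask:

> Which vectors $(R(\pi,E_1),\dots,R(\pi,E_K))$ of expected losses are achieved by a single $\delta$-correct policy?

The coordinates may have very different sizes. A user might accept loss of order $\log(1/\delta)$ when the representation is inadequate and demand loss at most $\delta$ when it is adequate. First-order constants cannot express this demand. Huang mentions common-policy tradeoffs and sample budgets as further directions, and both are special cases of the question.

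### 1.2 Results and their status

**A. The loss region.** Theorems 1 and 2 identify the region up to a factor $1+\varepsilon$ in large coordinates and a constant factor in the others. Zero coordinates are preserved exactly. The covering LP is replaced by a decision tree with one count vector at each node. The tree records the order in which actions are first used, which matters because an action must wait until the protected environments it harms have been ruled out.

**B. Exponents and compatibility.** Theorem 3 gives the exact region when some losses decay like $\delta^{\gamma_k}$ and the rest grow like $c_k\log(1/\delta)$. Corollary 4 removes the positivity assumption from Huang's compatibility criterion. Proposition 5 gives a task-derived instance with pairwise distinguishable environments in which a loss exponent $\gamma$ forces a penalty factor of exactly $1+\min\{\gamma,1\}$ on two other environments.

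**C. The price of free evidence.** Proposition 6 decides when several losses can vanish together. Proposition 7 solves Huang's nonattainment example, in which two losses that each have infimum zero obey
$$R(\pi,E_2)\sim\frac{2}{\log 3}\,\log\frac{\log(1/\delta)}{R(\pi,E_1)}$$
along the optimal frontier, whenever $R(\pi,E_1)=o(\log(1/\delta))$. Proposition 8 shows that the optimal sample budget is NP-hard to compute in general.

### 1.3 Relation to the closest theory

Controlled testing and cost-aware pure exploration determine the coefficient of $\log(1/\delta)$ in the optimal cost (Chernoff, 1959; Nitinawarat and Veeravalli, 2015; Kanarios et al., 2024). Wu et al. (2025) do so with zero-cost arms and observed costs. Qin and Russo (2024) obtain a first-order frontier between experiment length and regret.

For hidden losses, Huang (2026) characterizes simultaneous attainment of the constants $C_i$ when all losses are positive, and simultaneous attainment of exactly zero loss. To our knowledge, the region between these two scales has not been described. Section 5 credits the tools we use.

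### 1.4 Organization

Section 2 states the model, the main theorems and the policy. Section 3 derives their consequences. Sections 4–6 give open directions, related work and conclusions. Appendices A and B prove the lower and upper bounds.

## 2. The Certification Model and Main Theorem

### 2.1 The model and its loss region

We use Model M1 of Huang (2026). Environment $E_i$, $1\le i\le K$, has a label $\Theta_i\in\{0,1\}$, and both labels occur. In the adequacy application, $\Theta_i=1$ means that the representation $f(H)$ has the same Bayes risk as the task history $H$.

The action set $\mathcal A$ and the observation alphabet are finite. Given the past, action $a$ in $E_i$ returns an observation with law $K_i^a$ and incurs an unobserved loss $g_i(a)\in[0,\infty)$. The table $(\Theta_i,K_i^a,g_i(a))$ is known.

A policy chooses actions, a stopping time $\tau$ and an output $\hat\Theta$ from its observations and an independent seed. It is *$\delta$-correct* if, in every $E_i$, it stops almost surely and $\mathbb P_i(\hat\Theta\ne\Theta_i)\le\delta$. Put
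$$R(\pi,E_i)=\mathbb E_i\sum_{t\le\tau}g_i(A_t),\qquad L=\log(1/\delta),\qquad D_{ik}(a)=d(K_i^a\|K_k^a),$$
where $d$ is KL divergence, possibly infinite. The *loss region* is
$$\mathcal R_\delta=\{b\in[0,\infty)^K:\ \text{some $\delta$-correct $\pi$ has } R(\pi,E_k)\le b_k\text{ for all }k\}.$$

Two changes to the table leave the set of $\delta$-correct policies unchanged.

- To leave an environment's loss unconstrained, replace its loss row by zero.
- To constrain $\mathbb E_i\tau$, add a copy of $E_i$ with the same label and channels and with all losses equal to one.

We write $x\cdot y=\sum_a x(a)y(a)$, and $\mathbf 1_U$ for the indicator of $U\subseteq\mathcal A$. Let $G=\max_k\sum_a g_k(a)$. Let $g_{\min}$ be the least positive loss and $D_{\min}$ the least positive finite divergence, each set to $1$ if none exists. *Full support* means that every $K_i^a$ is strictly positive. It is assumed only where stated.

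### 2.2 The covering tree

**Definition (covering tree).** A covering tree $T$ is a rooted tree. Each node $v$ carries a nonempty set $M_v$ of environments, a set $U_v$ of *open* actions, and a real vector $n_v\ge0$ supported on $U_v$.

- At the root, $M_v=\{1,\dots,K\}$ and $U_v=\varnothing$.
- Each internal node $v$ *opens* an action $a_v\notin U_v$. Its children $w$ correspond to the cells $M_w$ of the partition of $M_v$ by the channel $K_i^{a_v}$. They have $U_w=U_v\cup\{a_v\}$ and $n_w\ge n_v$.

A node may have a single child. There are at most $Q=K|\mathcal A|+1$ nodes, so a given table has finitely many tree shapes. Each environment $i$ belongs to one leaf $\ell(i)$, and we set
$$\mathrm{cost}_i(T)=g_i\cdot n_{\ell(i)}.$$

Members of $M_v$ share their channels on $U_v$. For $a\in U_v$ we may therefore write $D_{vk}(a)=D_{ik}(a)$ with any $i\in M_v$. Call $k$ *refuted* at $v$ if one of these divergences is infinite. For unrefuted $k$, define
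$$I_v(k)=\sum_{a\in U_v}n_v(a)D_{vk}(a).$$
This quantity is nondecreasing along a path and vanishes for $k\in M_v$. If $k\notin M_v$, some open action has $D_{vk}(a)\ge D_{\min}$.

**Definition (covered budgets).** A tree is *$(\delta,b)$-admissible* if all members of each leaf have the same label and the following hold for every node $v$ and every $k$ unrefuted at $v$:
$$
\begin{aligned}
&\text{(T1)}\quad I_v(k)\ge L &&\text{if $v$ is a leaf whose label is not }\Theta_k,\\
&\text{(T2)}\quad b_k e^{I_v(k)}\ge 1 &&\text{if $v$ is internal and }g_k(a_v)>0,\\
&\text{(T3)}\quad b_k e^{I_v(k)}\ge g_k\cdot n_v &&\text{if }k\notin M_v.
\end{aligned}
$$
Let $\mathcal T_\delta$ be the set of $b\in[0,\infty)^K$ that dominate a convex combination of cost vectors of $(\delta,b)$-admissible trees.

A tree is a policy for an idealized problem in which one play reveals an action's channel. The factor $e^{-I_v(k)}$ measures the chance that $E_k$ imitates $M_v$ as far as node $v$. Condition (T1) is the usual covering constraint. Condition (T2) limits the chance of using a harmful action at all. Condition (T3) limits the loss accumulated on a wrong branch.

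### 2.3 Main results

For $\varepsilon,\kappa>0$, define
$$\phi(b)_k=(1+\varepsilon)b_k+\kappa\min\{b_k,1\}.$$

**Theorem 1 (Lower bound).** *For every finite table and every $\varepsilon>0$, there are $\kappa<\infty$ and $\delta_0>0$ such that, for all $\delta\le\delta_0$ and all $b$,*
$$b\in\mathcal R_\delta\ \Longrightarrow\ \phi(b)\in\mathcal T_\delta.$$

**Theorem 2 (Matching upper bound).** *For every finite table and every $\varepsilon>0$, there is $\kappa<\infty$ such that, for all $\delta<1/2$ and all $b$,*
$$b\in\mathcal T_\delta\ \Longrightarrow\ \phi(b)\in\mathcal R_\delta.$$

Because $\kappa$ is independent of $b$ and $\delta$, the budgets may depend on $\delta$ in any way. Singular channels, such as a perfect audit, are allowed.

The lower bound (Appendix A) runs one policy in all environments at once, sharing observations wherever channels agree. These coupled runs form a covering tree. The upper bound (Appendix B) uses the following policy.

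### 2.4 The probe-and-verify strategy

The policy has parameters $\eta$, $h$ and $n_0$, chosen in Appendix B independently of $(\delta,b)$. Let $\mathcal P_a=\{K_i^a:1\le i\le K\}$.

A *probe* of $a$ plays it $n_0$ times and selects a maximum-likelihood channel $p\in\mathcal P_a$. The probe returns $p$ provided the sample is impossible under every $q\in\mathcal P_a$ with $d(p\|q)=\infty$. Otherwise it returns nothing. Plays outside probes are called *main* plays.

Given $b\in\mathcal T_\delta$, the policy repeats the following attempt, with fresh data, until it outputs a label.

1. Draw a tree from the convex combination witnessing $b\in\mathcal T_\delta$. Set $m_v=\lceil n_v/(1-\eta)\rceil$ coordinatewise, and start at the root.
2. At an internal node $v$, probe $a_v$. If the probe returns the channel of a child $w$, move to $w$. Otherwise abort the attempt.
3. Raise the main counts from $m_v$ to $m_w$ in rounds. Each round plays once every action still below its target.
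4. After each round, let $m$ be the current main counts. Let $\Lambda_{wk}$ be the log-likelihood ratio of the attempt's main observations, for the channels of $M_w$ against those of $E_k$. Abort if an observation is impossible under $M_w$, or if some $k$ unrefuted at $w$ violates
$$\Lambda_{wk}\ge(1-\eta)\,D_{wk}\cdot m-h.\tag{1}$$
5. When the counts reach $m_w$, output the label of $w$ if it is a leaf. Otherwise continue from step 2 at $w$.

## 3. Loss Exponents and Compatibility of Optimal Designs

### 3.1 Exponents and first-order constants

Fix a set $S$ of *protected* environments, exponents $\gamma_k>0$ for $k\in S$, and constants $c_k\ge0$ for $k\notin S$. Call $(\gamma,c)$ *attainable* if a family of $\delta$-correct policies satisfies, as $\delta\to0$,
$$R(\pi_\delta,E_k)\le\delta^{\gamma_k-o(1)}\quad(k\in S),\qquad R(\pi_\delta,E_k)\le(c_k+o(1))L\quad(k\notin S).$$

A covering tree with vectors $x_v$ is *$\gamma$-admissible* if each leaf has a single label and, for every $k$ unrefuted at $v$:

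- $I_v(k)\ge1$ when $v$ is a leaf whose label is not $\Theta_k$;
- $I_v(k)\ge\gamma_k$ when $v$ is internal, $k\in S$ and $g_k(a_v)>0$.

For a fixed shape, these constraints are linear and do not involve $\delta$.

**Theorem 3 (Exponent region).** *The pair $(\gamma,c)$ is attainable if and only if $c$ dominates, on the coordinates outside $S$, a convex combination of cost vectors of $\gamma$-admissible trees. The condition is necessary even for attainment along a sequence $\delta\to0$.*

*Proof.* For sufficiency, replace the vectors of each tree by
$$n_v=Lx_v+\frac{2\log L}{D_{\min}}\mathbf 1_{U_v}.$$
Take $b_k=\delta^{\gamma_k}$ for $k\in S$, and $b_k=c_kL+2G(\log L)/D_{\min}+1$ otherwise. For small $\delta$, (T1) and (T2) are immediate.

For (T3), let $k\notin M_v$ be unrefuted with $g_k\cdot n_v>0$. An ancestor of $v$ opened an action costly to $k$. If $k\in S$, the term $Lx_v$ therefore supplies information at least $\gamma_kL$. In either case the second term supplies at least $2\log L$. Hence $b_ke^{I_v(k)}\ge L^2$, while $g_k\cdot n_v=O(L)$.

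On the path of a protected $k$ we have $I_v(k)=0$, so no action costly to $k$ is opened and its cost is zero. The other mean costs are at most $b_k$. Thus $b\in\mathcal T_\delta$. Apply Theorem 2, letting $\varepsilon\to0$ so slowly that $\kappa\le\log L$.

For necessity, fix $\varepsilon$ and apply Theorem 1 to the vector $b$ of actual losses. For small $\delta$ we have $\phi(b)_k\le\delta^{\gamma_k/(1+\varepsilon)}$ on $S$. By (T1) and (T2), the vectors $x_v=(1+\varepsilon)n_v/L$ define $\gamma$-admissible trees. Their mean costs outside $S$ are at most $(1+\varepsilon)^2c_k+o(1)$.

It remains to show that the stated set of vectors $c$ is closed. For each feasible shape, the vectors dominating a cost vector form a polyhedron inside the nonnegative orthant, with that orthant as recession cone. Such a polyhedron is a polytope plus the orthant. The convex hull of finitely many of them has the same form, so it is closed. ∎

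An *observable class* $B$ is a maximal set of environments with identical channels. Under full support, for $i\in B$ let
$$F_B=\{x\ge0:\ D_{ij}\cdot x\ge1\text{ whenever }\Theta_j\ne\Theta_i\},\qquad C_i=\min_{x\in F_B}g_i\cdot x.$$

**Corollary 4 (Compatibility for nonnegative losses).** *Assume full support and that each observable class has a single label. With $S=\varnothing$, a vector $c$ is attainable if and only if every $B$ has some $x\in F_B$ with $g_k\cdot x\le c_k$ for all $k\in B$. In particular, one family attains every $C_i$ exactly when the covering LPs within each class have a common minimizer.*

*Proof.* In any admissible tree, the members of $B$ share a leaf whose vector lies in the convex set $F_B$. Averaging gives necessity. For sufficiency, open all actions with zero counts at internal nodes. The leaves are then the observable classes, and we place the chosen $x$ at each. ∎

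Huang (2026) proves the last assertion for strictly positive losses.

### 3.2 An adequacy instance with an obstruction despite identifiability

When the environments are pairwise distinguishable, Corollary 4 gives no obstruction. Protecting one environment can create one.

On the alphabet $\{1,2,3\}$, let $p_y$ give mass $1/2$ to $y$ and $1/4$ to each other letter. Distinct $p_y$ have divergence $D=\frac14\log2$. Consider this table.

| Environment | Label | Channels of $a_1,a_2,a_3$ | Losses |
|---|---|---|---|
| $E_0$ | 1 | $p_2,p_2,p_1$ | $0,0,3$ |
| $E_1$ | 1 | $p_1,p_1,p_1$ | $1,3,3$ |
| $E_2$ | 1 | $p_1,p_1,p_2$ | $3,1,3$ |
| $E_3$ | 0 | $p_3,p_3,p_1$ | $1,1,1$ |

The labels and losses come from one task. Take $H$ uniform on two values and $f$ constant. In $E_0,E_1,E_2$ the loss ignores $H$, so $f$ is adequate. In $E_3$ the two histories have loss rows $(0,2,1)$ and $(2,0,1)$, so compression raises the Bayes risk from $0$ to $1$.

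Here $C_0=0$ and $C_1=C_2=C_3=1/D$. These constants are simultaneously attainable.

**Proposition 5.** *Protect $E_0$ with exponent $\gamma>0$, and put $\bar\gamma=\min\{\gamma,1\}$. The attainable constants are exactly those with*
$$c_1,c_2,c_3\ge1/D,\qquad c_1+c_2\ge2(1+\bar\gamma)/D.$$
*In particular, the least value of $\max_{i\ge1}c_i/C_i$ is $1+\bar\gamma$.*

*Proof.* Every leaf of a $\gamma$-admissible tree has total count at least $1/D$. This gives $c_i\ge1/D$ for $i\ge1$.

Let $v$ be the deepest node containing both $1$ and $2$. Then $a_3\notin U_v$, and $v$ is either a leaf or opens $a_3$. In both cases $x_v(a_1)+x_v(a_2)\ge\bar\gamma/D$. Counts increase along paths, so
$$\mathrm{cost}_1\ge1/D+2x_v(a_2),\qquad \mathrm{cost}_2\ge1/D+2x_v(a_1).$$
Adding these inequalities and applying Theorem 3 proves necessity.

Conversely, open $a_1$ first. Make $\{0\}$ and $\{3\}$ leaves with count $1/D$. On the branch $\{1,2\}$, open $a_2$ and divide a total count $\bar\gamma/D$ between $a_1$ and $a_2$ in any proportion. If $\gamma\ge1$, stop. Otherwise open $a_3$ and add $(1-\gamma)/D$ to the cheaper action in each of the two leaves. These trees attain the whole boundary segment. ∎

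The certifier is able to distinguish $E_1$ from $E_2$, but it must postpone doing so until $E_0$ has been ruled out.

### 3.3 Free evidence: the price of approaching zero

Let $\theta(\gamma)$ be the least $\theta$ for which the exponents $\gamma$ on $S$ are attainable with $\max_i\mathbb E_i\tau\le(\theta+o(1))L$. Adding unit-loss copies and applying Theorem 3 gives
$$\theta(\gamma)=\min_\mu\ \max_i\ \mathbb E_{T\sim\mu}\|x_{\ell(i)}\|_1.\tag{2}$$
Here $\mu$ ranges over finite mixtures of $\gamma$-admissible trees, and $\theta(\gamma)=\infty$ if there are none.

Call a set $M$ of environments *mixed* if it contains both labels. An action *splits* $M$ if its channel is not constant on $M$. It is *free on* a set if its loss is zero in every member.

**Proposition 6 (Simultaneously vanishing loss).** *Assume full support, let $S\ne\varnothing$, and let $D_{\max}$ be the largest divergence.*

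*(a) Suppose some mixed $M$ is split by no action free on $M\cap S$. Then $\max_{k\in S}R(\pi,E_k)$ is bounded below by a positive constant, uniformly over small $\delta$ and $\delta$-correct $\pi$.*

*(b) Otherwise, every common exponent $\gamma>0$ satisfies $\theta(\gamma)\le|\mathcal A|\max\{1,\gamma\}/D_{\min}$. If also some opposite-label pair is split by no action free on all of $S$, then $\theta(\gamma)\ge\gamma/(KD_{\max})$.*

*Proof.* (a) Set the loss rows outside $S$ to zero. We may assume the resulting loss vector $b$ is finite. Apply Theorem 1 with $\varepsilon=1$. In an admissible tree, the deepest node $v$ containing $M$ is internal, and $a_v$ splits $M$. Hence $g_k(a_v)>0$ for some $k\in M\cap S$. Since $I_v(k)=0$, condition (T2) gives $1\le\phi(b)_k\le(2+\kappa)b_k$.

(b) At each mixed node $v$, open a splitting action free on $M_v\cap S$. Stop at unmixed nodes, and set $x_v=\max\{1,\gamma\}\mathbf 1_{U_v}/D_{\min}$. Every $k\notin M_v$ has $I_v(k)\ge\max\{1,\gamma\}$, so the tree is $\gamma$-admissible.

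Under the additional hypothesis, every admissible tree opens an action costly to some protected environment. Therefore $\sum_i\|x_{\ell(i)}\|_1\ge\gamma/D_{\max}$. Now use (2). ∎

In case (b), the joint infimum is zero at every fixed $\delta$, because a policy correct at a smaller error level is also $\delta$-correct. Huang's criterion for exactly zero loss requires actions free on all of $S$. To approach zero, it suffices that they be free on the protected environments not yet separated.

**The nonattainment example.** Huang (2026) gives the following task-derived instance with Bernoulli channels. We take its loss scale to be one. Every nonzero divergence equals $D=\frac12\log3$.

| Environment | Label | Means of $a_1,a_2$ | Losses |
|---|---|---|---|
| $E_1$ | 1 | $1/4,\ 1/4$ | $0,\ 1$ |
| $E_2$ | 1 | $3/4,\ 1/4$ | $1,\ 0$ |
| $E_3$ | 0 | $3/4,\ 3/4$ | $1/2,\ 1/2$ |

The losses in $E_1$ and $E_2$ each have infimum zero.

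**Proposition 7.** *In this instance, as $\delta\to0$:*

*(a) Subject to $\max_i\mathbb E_i\tau\le\theta L$ with $\theta>1/D$, the optimal loss in $E_1$ is $\delta^{\theta D-1+o(1)}$.*

*(b) Subject to $R(\pi,E_1)\le b_1$, for any positive $b_1=b_1(\delta)=o(L)$, the optimal loss in $E_2$ is $(1+o(1))D^{-1}\log(L/b_1)$.*

*Proof.* (a) Protect $E_1$ with exponent $\gamma$. The root must open $a_1$. Its child $\{2,3\}$ must then open $a_2$, which requires $x(a_1)\ge\gamma/D$. The two leaves below it require $x(a_2)\ge1/D$. These counts suffice, together with $x(a_1)=1/D$ at the leaf $\{1\}$. Thus $\theta(\gamma)=(1+\gamma)/D$. By Theorem 3, every exponent below $\theta D-1$ is attainable within the budget, and no larger one is attainable along any sequence.

(b) Replace $g_3$ by zero. Let $b$ be an achievable budget vector with first coordinate $b_1$, and put $b'=\phi(b)\in\mathcal T_\delta$. In each admissible tree, the leaf of $E_2$ has $n(a_2)\ge L/D$.

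If that leaf contains $E_1$, then $\mathrm{cost}_1\ge L/D$. Such trees have total weight at most $Db_1'/L=o(1)$. In every other tree, (T3) gives $L/D\le b_1'e^{Dn(a_1)}$, and $\mathrm{cost}_2=n(a_1)$. Hence
$$b_2'\ge(1-o(1))\,D^{-1}\log\frac{L}{Db_1'}.$$
Since $b_1'\le(1+\varepsilon+\kappa)b_1$ and $\varepsilon$ is arbitrary, the lower bound follows.

For the upper bound, put $t=D^{-1}\log(L/(Db_1))$, which tends to infinity. Use the shape from (a), with counts $(L/D,0)$ at $\{1\}$, $(t,0)$ at $\{2,3\}$, and $(t,L/D)$ at $\{2\}$ and $\{3\}$. Since $b_1e^{Dt}=L/D$, conditions (T1)–(T3) hold for the budgets $(b_1,t,0)$ when $\delta$ is small. The cost vector is $(0,t,0)$. Apply Theorem 2 with $b_1/(1+\varepsilon+\kappa)$ in place of $b_1$. This changes $t$ by an additive constant. ∎

In particular, the optimal value of the larger of the two losses is $(1+o(1))D^{-1}\log\log(1/\delta)$.

**Proposition 8 (Computational hardness).** *Computing $D\theta(\gamma)$ is NP-hard for pairwise distinguishable environments with losses in $\{0,1\}$ and Bernoulli channels of mean $1/4$ or $3/4$, where $D=\frac12\log3$.*

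*Proof.* Take a simple graph with $r$ vertices, at least one edge, and minimum vertex cover size $\nu$. Create an environment $*$ and one environment per vertex, all with label $1$. Create one environment per edge, with label $0$.

Each vertex $z$ has actions $s_z$ and $t_z$. Action $s_z$ has mean $3/4$ in environment $z$. Action $t_z$ has mean $3/4$ in the edges containing $z$. All other means are $1/4$. The only nonzero losses are $g_z(t_z)=1$. Protect the vertices with common exponent $\gamma=r+1$.

The leaf of $*$ contains no edge, so the actions $t_z$ opened on its path index a vertex cover. On that path, only $s_z$ gives information against $z$. Opening $t_z$ therefore requires $x(s_z)\ge\gamma/D$, and (2) gives $D\theta(\gamma)\ge\gamma\nu$.

Conversely, take a minimum cover. Open its actions $s_z$ in turn, each with count $\gamma/D$, making the branch $\{z\}$ a leaf. On the remaining branches, open all its actions $t_z$, each with count $1/D$. This tree is $\gamma$-admissible, so $D\theta(\gamma)\le(\gamma+1)\nu$.

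Thus $\nu=\lfloor D\theta(\gamma)/\gamma\rfloor$, and computing $\nu$ is NP-hard (Karp, 1972). ∎

Unless P = NP, no linear program constructible in polynomial time can therefore replace (2).

## 4. Open Directions

Three questions remain.

1. Bounded losses are determined only up to a constant factor. Exact values should depend on more than the divergences.
2. We do not quantify how $\kappa$ depends on $\varepsilon$ or on the table.
3. Channels and labels are fixed. We do not treat actions that repair the representation.

## 5. Related Work

### 5.1 Sequential design and cost-aware exploration

Condition (T1) is the classical information constraint of Chernoff (1959), in the fixed-confidence form used by Garivier and Kaufmann (2016). Hypothesis-dependent experiment costs appear in Nitinawarat and Veeravalli (2014). Our lower bound combines a change of measure with the strong law, following Lai and Robbins (1985). It uses the sample-stack representation described by Lattimore and Szepesvári (2020).

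The pattern of guessing, verifying and restarting is due to earlier work, including Yamamoto and Itoh (1979) and, in pure exploration, Karnin (2016). Here the guess is made one action at a time, because a preliminary phase using every action would violate small budgets.

### 5.2 Regret frontiers and sublogarithmic terms

Lattimore (2015) characterizes, up to constants, the achievable vectors of worst-case regrets against individual arms. Our coordinates instead index environments of a given finite model.

Jun and Zhang (2020) avoid forced exploration to obtain bounded regret where possible in finite structured bandits. They also show that a $\log\log$ term in their bound is unavoidable in general. This is the closest precedent we know for the doubly logarithmic case of Proposition 7(b).

### 5.3 Decision trees and safe exploration

Noiseless identification trees and their hardness are classical (Hyafil and Rivest, 1976). Vershinin et al. (2025) use stagewise pruning for noisy sequential tests. The greedy construction in Proposition 6 follows the idea of enlarging a safe action set, as in Sui et al. (2015).

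Our contribution is that trees subject to (T1)–(T3) capture the loss vectors of all noisy policies, uniformly over budgets.

## 6. Conclusion

Covering trees determine the joint task losses available to a fixed-confidence certifier. When every budget is of order $\log(1/\delta)$, they reduce to covering LPs. When some losses must vanish, the order of experiments matters. That order fixes the sampling price of free evidence and can prevent simultaneous optimality even in an identifiable model.

## Appendix A. Proof of the Lower Bound (Theorem 1)

### A.1 Sample stacks

For each action $a$ and channel $p\in\mathcal P_a$, draw an i.i.d. sequence $(Y_r^{a,p})_{r\ge1}$ with law $p$. These sequences and the policy's seed are independent. In *run $i$*, the $r$th play of $a$ returns $Y_r^{a,K_i^a}$. Run $i$ has law $\mathbb P_i$, and all runs share the same seed.

Fix $\eta\in(0,1/4]$. For $p,q\in\mathcal P_a$ with $d(p\|q)<\infty$, put
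$$\lambda^a_{pq}(m)=\sum_{r\le m}\log\frac{p(Y_r^{a,p})}{q(Y_r^{a,p})}.$$
Summing over all such triples, define
$$W=\sum_{a,p,q}\ \sup_{m\ge0}\Big(\big|\lambda^a_{pq}(m)-m\,d(p\|q)\big|-\eta m\,d(p\|q)\Big).$$
Each supremum is nonnegative. It is zero if $p=q$, and almost surely finite otherwise by the strong law. Choose $h\ge0$ with $\mathbb P(W>h)\le\eta$. This choice depends only on the table and $\eta$.

Let $N(t)$ be the counts in run $i$, and let $\Lambda_{ik}(t)$ be its log-likelihood ratio of $i$ against $k$. On $\{W\le h\}$,
$$|\Lambda_{ik}(t)-D_{ik}\cdot N(t)|\le\eta\,D_{ik}\cdot N(t)+h\tag{3}$$
whenever all actions played by time $t$ have finite $D_{ik}(a)$. Unplayed actions are omitted from the dot product.

### A.2 Change of measure

Let $\pi$ be $\delta$-correct with losses at most $b$, where $\delta\le\delta_0:=\eta/K$. Include the seed in the initial sigma-field, so that the next action is measurable at the current time.

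Put $Z_{ik}(t)=\prod_{s\le t}K_k^{A_s}(Y_s)/K_i^{A_s}(Y_s)$, which is defined almost surely in run $i$. Let $\sigma\le\tau$ be a stopping time and $X\ge0$ be measurable at $\sigma$. Then
$$\mathbb E_i[XZ_{ik}(\sigma)]\le\mathbb E_k[X].\tag{4}$$
To see this, condition on the seed and sum over stopped transcripts. The left side is the part of the right side contributed by transcripts possible under $i$.

For $0\le s\le|\mathcal A|$, let $\sigma_s$ be the first time at which the policy either stops or is about to play its $(s+1)$st distinct action. Define
$$X_{k,s}=g_k\cdot N(\sigma_s)+g_k(A_{\sigma_s+1})\mathbf 1\{\sigma_s<\tau\}\le g_k\cdot N(\tau).$$
By (4),
$$\mathbb E_i[X_{k,s}Z_{ik}(\sigma_s)]\le b_k,$$
and, for $\Theta_k\ne\Theta_i$,
$$\mathbb E_i[\mathbf 1\{\hat\Theta=\Theta_i\}Z_{ik}(\tau)]\le\delta.$$

Set $J=K^2(|\mathcal A|+2)/\eta$. Let $\mathcal G$ be the event that $W\le h$, every run stops with its correct label, and every run $i$ satisfies
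$$X_{k,s}Z_{ik}(\sigma_s)\le Jb_k\quad(\text{all }k,s),\qquad Z_{ik}(\tau)\le J\delta\quad(\Theta_k\ne\Theta_i).\tag{5}$$
Markov's inequality and a union bound give $\mathbb P(\mathcal G)\ge1-3\eta$. If $b_k=0$, the corresponding inequality in (5) holds almost surely.

### A.3 The tree of coupled runs

Fix an outcome in $\mathcal G$. Take an environment $i$ and an integer $s\ge0$ at most the number of distinct actions in run $i$. Let $U$ consist of the first $s$ distinct actions of that run. Let $M$ consist of the environments whose channels agree with those of $i$ on $U$.

The runs indexed by $M$ read the same stacks on $U$ and use the same seed. By induction on time, they coincide up to $\sigma_s$ and make the same decision there.

The pairs $(M,U)$ therefore form the nodes of a covering tree. A node is a leaf if its runs stop at $\sigma_s$. Otherwise it opens their common next action. Each leaf has a single label, because its runs give the same output and all are correct.

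Let $N_v$ be the common count vector at $\sigma_s$, so that $N_v\ge\mathbf 1_{U_v}$. Put $J'=Je^h$, choose a constant $u\ge0$ with $(2+u)J'\le e^{uD_{\min}}$, and set
$$n_v=(1+\eta)N_v+u\mathbf 1_{U_v}.$$

For $k$ unrefuted at $v$, write $\tilde I=(1+\eta)D_{vk}\cdot N_v$. Inequality (3) gives $Z_{ik}(\sigma_s)\ge e^{-h-\tilde I}$. Then (5) gives
$$g_k\cdot N_v+g_k(a_v)\le J'b_ke^{\tilde I},\tag{6}$$
with the term $g_k(a_v)$ omitted at a leaf. At a leaf whose label is not $\Theta_k$, it also gives $\tilde I\ge L-\log J'$.

We always have $I_v(k)\ge\tilde I$, and $I_v(k)\ge\tilde I+uD_{\min}$ when $k\notin M_v$. We now check admissibility for $\phi(b)$, taking $\kappa\ge J'/g_{\min}$.

- Condition (T1) follows from $uD_{\min}\ge\log J'$.
- Condition (T2) is immediate if $b_k\ge1$. Otherwise $\phi(b)_k\ge J'b_k/g_{\min}$, and (6) applies.
- For (T3), we have $n_v\le(2+u)N_v$. Thus $g_k\cdot n_v\le(2+u)J'b_ke^{\tilde I}\le b_ke^{I_v(k)}$.

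### A.4 Cost assembly

Let $X_i=g_i\cdot N(\tau)$ be the realized loss in run $i$. The tree just constructed satisfies
$$\mathrm{cost}_i(T)\le(1+\eta)X_i+u\min\{X_i,G\}.$$
Since $\mathbb EX_i\le b_i$,
$$\mathbb E[\mathrm{cost}_i(T)\mid\mathcal G]\le\frac{(1+\eta)b_i+u\min\{b_i,G\}}{1-3\eta}.$$
This is at most $\phi(b)_i$ if we first choose $\eta$ small in terms of $\varepsilon$, and then choose $\kappa$ large.

The mean of an integrable random vector in $\mathbb R^K$ belongs to every convex set that contains the vector almost surely. The conditional mean above is therefore a convex combination of cost vectors of $(\delta,\phi(b))$-admissible trees. Hence $\phi(b)\in\mathcal T_\delta$. ∎

## Appendix B. Proof of the Upper Bound (Theorem 2)

### B.1 Parameters and the probability of reaching a node

Fix $\eta\in(0,1/4]$, take $h$ from Appendix A.1, and put $\rho=\eta e^{-h}/Q$.

Choose $n_0$ so that every probe returns the true channel with probability at least $1-\rho$. This is possible because maximum likelihood is consistent on a finite family. Moreover, if $d(p\|q)=\infty$, a sample from $p$ contains a letter impossible under $q$ with probability tending to one.

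Fix the true environment $k$ and condition on the tree drawn in one attempt. Use independent stacks for probes and main plays. A node at which $k$ is refuted is almost surely never reached, by the definition of a probe.

Let $k$ be unrefuted at $w$. A *checkpoint* of $w$ is a main count vector $m$ that occurs on arrival or at the end of a round there. The root has the single checkpoint $0$. Checkpoints are deterministic given the tree. We claim that
$$\mathbb P_k(\text{the attempt is at $w$ with counts $m$ and has not aborted})\le\rho_w\,e^{h-(1-\eta)D_{wk}\cdot m},\tag{7}$$
where $\rho_w=1$ if $k\in M_w$ and $\rho_w=\rho$ otherwise.

The event requires the probes to return the channels of $M_w$, which has probability at most $\rho_w$. It also requires (1) at the counts $m$. For an arrival checkpoint, (1) was checked at an ancestor, or else $m=0$.

For fixed counts, $\mathbb E_ke^{\Lambda_{wk}}\le1$. Markov's inequality therefore bounds the probability of (1) by the exponential in (7). The two requirements concern independent stacks, which proves the claim.

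### B.2 Correctness and termination

With probability at least $1-|\mathcal A|\rho\ge1-\eta$, all probes return the true channels. By (3), all checks on the path of $k$ pass with probability at least $1-\eta$. Each attempt thus gives an output with probability at least $1-2\eta$.

Attempts are finite and independent. The policy therefore stops almost surely, after at most $1/(1-2\eta)$ attempts in expectation.

By (7) and (T1), the probability of completing a given leaf with the wrong label is at most $\rho e^h\delta$. One attempt therefore errs with probability at most $\eta\delta$. The total error is at most $\eta\delta/(1-2\eta)\le\delta$.

### B.3 The loss of one attempt

Write $\beta_k=\min\{b_k,1\}$. If $k$ is unrefuted at $v$ and $g_k(a_v)>0$, then (T2) and $I_v(k)\ge0$ give
$$e^{-I_v(k)}\le\beta_k.\tag{8}$$
We bound three contributions.

**Probes.** By (7) at $m=m_v$, together with (8), a given probe costly to $k$ is performed with probability at most $e^h\beta_k$. All probes contribute at most $Qn_0Ge^h\beta_k$.

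**Main plays on the path of $k$.** These cost at most
$$g_k\cdot m_{\ell(k)}\le\frac{\mathrm{cost}_k(T)}{1-\eta}+g_k\cdot\mathbf 1_{U_{\ell(k)}}.$$
If the last term is positive, (8) applies at a node with $I_v(k)=0$, so $\beta_k=1$. The last term is therefore at most $G\beta_k$.

**Main plays on other branches.** Let $k\notin M_w$ be unrefuted at $w$, and let $v$ be the parent of $w$. There is no loss at $w$ unless $U_w$ contains an action costly to $k$. Such an action was opened at $v$ or earlier. By (8) and monotonicity,
$$e^{-I_w(k)}\le e^{-I_v(k)}\le\beta_k.$$

After $t$ rounds at $w$, the counts are $m(t)=m_v+\min\{m_w-m_v,t\}$, coordinatewise. Either every action with $D_{wk}(a)>0$ has reached its target, or one of them has been played in all $t$ rounds. Hence
$$(1-\eta)D_{wk}\cdot m(t)\ge\min\{I_w(k),\ I_v(k)+tD_{\min}/2\}.$$

By (7), the expected main loss at $w$ is at most
$$
\begin{aligned}
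&\rho e^h\sum_{t\ge0}\big(e^{-I_w(k)}+\beta_ke^{-tD_{\min}/2}\big)\,g_k\cdot\big(m(t+1)-m(t)\big)\\
&\qquad\le\rho e^h\left(e^{-I_w(k)}(2g_k\cdot n_w+G)+\frac{G\beta_k}{1-e^{-D_{\min}/2}}\right)\\
&\qquad\le\frac{\eta}{Q}\left(2b_k+\frac{2G\beta_k}{1-e^{-D_{\min}/2}}\right).
\end{aligned}
$$
The first inequality uses $m_w\le2n_w+\mathbf 1_{U_w}$ and the fact that one round costs at most $G$. The second uses (T3). There are at most $Q$ such nodes.

### B.4 Cost assembly

Add the three contributions and average over the tree, using $\mathbb E\,\mathrm{cost}_k(T)\le b_k$. Each attempt is independent of the event that it is started, so
$$R(\pi,E_k)\le\frac1{1-2\eta}\left[\Big(\frac1{1-\eta}+2\eta\Big)b_k+\kappa'\beta_k\right],$$
where $\kappa'$ depends only on the table and $\eta$. For $\eta$ small in terms of $\varepsilon$ and $\kappa=2\kappa'$, the right side is at most $\phi(b)_k$. ∎
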